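# Continued orthogonality in two-layer perceptrons with multiple output units: a Hurwitz–Radon law

Claude

*Autonomous unpublished manuscript*

**Abstract**

Plateaus in the learning of neural networks are often attributed to singular regions, where hidden units coincide. Yoshida, Karakida, Okada and Amari showed that two orthonormally initialized hidden units of a multiple-output perceptron never approach each other: they remain exactly orthogonal. This paper asks how many units can do so. We determine, for every width, the orthonormal initializations that remain orthogonal under online learning regardless of the learning-rate schedule. If the teacher has $M$ hidden units and one student output vector points in a generic direction, the largest number of units that can remain orthogonal is the Hurwitz–Radon number $\rho(M)$. For equal widths the phenomenon therefore extends to exactly 1, 2, 4 and 8 units, and at width 8 no symmetry of the network accounts for it. We also find the limit of gradient flow from each of these initializations. Hadamard matrices lead to exactly the classical plateau height of the soft committee machine, although the hidden units are orthogonal throughout.

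Keywords: neural network, plateau, orthogonal initialization, Hurwitz–Radon number, statistical mechanics

## 1. Introduction

The loss of a neural network often stays nearly constant for a long part of learning. In the statistical mechanical theory of online learning, such a plateau appears when hidden units become alike and fail to specialize [1]. Geometrically, the network comes close to a singular region, in which it is equivalent to a narrower network [2].

Yoshida *et al* [3] extended this theory to several output units. One of their findings is exact. Suppose that student and teacher each have two hidden units, with an odd activation and orthonormal output vectors. Then, whatever the angle between the two frames, the student's units remain orthogonal in both layers. It is natural to read this as a general benefit of orthogonal initialization, as in linear networks, where orthogonal modes evolve independently [4]. However, their proof uses a quarter-turn of the plane. What happens with more than two units?

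The related results we know do not settle this. Invariant subspaces of nonlinear networks are usually obtained as fixed spaces of symmetry groups [5], and for generic two-layer networks all data-independent invariant manifolds come from symmetry [6]. Şimşek *et al* [7] used the decoupling of orthogonal units to construct single-output critical points, in which student units average disjoint groups of teacher units. Garrod *et al* [8] used Hadamard matrices to freeze singular vectors in a linear model with cross-entropy loss. Two-output order parameter equations have recently been used to study the final error in auxiliary learning [9].

We answer the question in three steps. First, we show that continued orthogonality is equivalent to a combinatorial condition on pairs of rows of the initial output matrix. Second, we deduce that it is governed by the Hurwitz–Radon number, which singles out the dimensions of the real numbers, complex numbers, quaternions and octonions. Third, we determine which of these initializations learn the teacher, and the exact loss at which the others stall.

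## 2. Model

We use the model of [3]. For an input $\xi\sim\mathcal N(0,I_N)$, put $x_i=J_i\cdot\xi$ and $y_n=B_n\cdot\xi$. The student and teacher outputs are

$$\sum_{i=1}^K w_i\,g(x_i)\in\mathbb R^O,\qquad \sum_{n=1}^M v_n\,g(y_n)\in\mathbb R^O,$$

where $K\le M\le O$. The generalization loss $\varepsilon_g$ is half their mean squared distance. The activation $g$ is odd and $C^2$, with $g,g',g''$ bounded. By the *erf activation* we mean $g(x)=\mathrm{erf}(x/\sqrt2)$.

The order parameters are $Q_{ij}=J_i\cdot J_j$, $R_{in}=J_i\cdot B_n$, $D_{ij}=w_i\cdot w_j$ and $E_{in}=w_i\cdot v_n$. Both $(B_n)$ and $(v_n)$ are orthonormal. The initial condition is

$$Q=I,\qquad R=0,\qquad w_i=\sum_nU_{in}v_n,\qquad UU^T=I_K. \tag{1}$$

For $O=M$ this covers every orthonormal initialization of the second layer. Section 6 of [3] treats $2\times2$ rotations $U$. The $w_i$ stay in the span of the $v_n$, so $D=EE^T$ throughout.

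We say that the student *stays orthogonal* if $Q$ and $D$ are diagonal at all times.

## 3. Dynamics of order parameters

Both layers follow online stochastic gradient descent with rate $\eta/N$. All our results concern the equations for $N\to\infty$ derived in [3]. We measure time $t$ by the accumulated learning rate. A *schedule* is a bounded, piecewise continuous function $\eta(t)\ge0$, and $\eta\equiv0$ represents gradient flow. With

$$u_i=g'(x_i)\Big[\sum_nE_{in}g(y_n)-\sum_jD_{ij}g(x_j)\Big],$$

equations (3) and (6) of [3] read

$$\begin{aligned}
\dot Q_{ij}&=\langle u_ix_j+u_jx_i\rangle+\eta\langle u_iu_j\rangle,\qquad \dot R_{in}=\langle u_iy_n\rangle,\\
\dot E_{in}&=\langle g(x_i)g(y_n)\rangle-\sum_j\langle g(x_i)g(x_j)\rangle E_{jn}.
\end{aligned}\tag{2}$$

The brackets average over centered Gaussian $(x,y)$ with covariance $\begin{pmatrix}Q&R\\R^T&I\end{pmatrix}$.

The right sides are analytic where $C=Q-RR^T$ is positive definite, and the solution stays in this domain for all time. Indeed, (2) bounds first $E$ and then $Q$ on finite intervals. Gaussian integration by parts gives $\dot C=\Lambda C+C\Lambda^T+\eta\langle uu^T\rangle$ with $\Lambda_{ij}=\langle\partial u_i/\partial x_j\rangle$, which preserves positive definiteness.

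When $Q$ and $D$ are diagonal, the equations for each row close. Let $r,e\in\mathbb R^M$ be row $i$ of $R,E$, and let $q=Q_{ii}$ and $d=\|e\|^2$. Put

$$k(q,r_n)=\langle g(x_i)g(y_n)\rangle,\qquad h(q)=\langle g(x_i)^2\rangle,\qquad \gamma(q,r,e)=\langle u_i^2\rangle.$$

Writing $k_r,k_q$ for partial derivatives, integration by parts gives

$$\begin{aligned}
\dot r_n&=e_nk_r(q,r_n)+\lambda r_n,\qquad \dot e_n=k(q,r_n)-h(q)e_n,\\
\dot q&=2\sum_ne_nr_nk_r(q,r_n)+2\lambda q+\eta\gamma,\qquad \lambda=2\sum_ne_nk_q(q,r_n)-d\,h'(q).
\end{aligned}\tag{3}$$

For the erf activation, centered Gaussians with covariance $\Sigma$ satisfy [1]

$$\langle g(z_1)g(z_2)\rangle=\frac2\pi\arcsin\frac{\Sigma_{12}}{\sqrt{(1+\Sigma_{11})(1+\Sigma_{22})}}. \tag{4}$$

Hence, with $\kappa=(2+2q)^{-1/2}$, we have $k=\frac2\pi\arcsin(\kappa r_n)$, $h=\frac2\pi\arcsin\frac q{1+q}$ and

$$\dot q=\frac4{\pi(1+q)}\Big[\sum_n\frac{\kappa e_nr_n}{\sqrt{1-\kappa^2r_n^2}}-\frac{d\,q}{\sqrt{1+2q}}\Big]+\eta\gamma. \tag{5}$$

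## 4. Cases of continued orthogonality

We call $a,b\in\mathbb R^M$ a *mirror pair* if some signed permutation matrix $P$ satisfies $(Pa,Pb)=(a,-b)$. We call them a *quarter-turn pair* if some such $P$ satisfies $(Pa,Pb)=(b,-a)$.

The matrix $U$ is *admissible* if every two distinct rows form a pair of one of these kinds. The matrix $P$ may depend on the pair and need not respect the other rows. Examples are all $2\times2$ orthogonal matrices, Hadamard matrices scaled to be orthogonal, and direct sums of admissible matrices.

**Theorem 1.**

(a) *If $U$ is admissible, the student stays orthogonal for every activation of section 2 and every schedule.*

(b) *Take the erf activation and fix two distinct positive rates. If the student stays orthogonal for every piecewise constant schedule using these rates, then $U$ is admissible.*

(c) *Take the erf activation, fix $\bar\eta,\epsilon>0$, and draw the single schedule*

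$$\eta(t)=\bar\eta+\epsilon\,e^{-t}\sum_{n\ge0}\omega_n\frac{t^n}{n!}\in[\bar\eta,\bar\eta+\epsilon],$$

*with $\omega_n$ independent and uniform on $[0,1]$. Almost surely, for all $K,M,U$ simultaneously, the student stays orthogonal if and only if $U$ is admissible.* ■

The proof is in appendix A. The noise term of (2) affects the answer: at the end of that appendix we give a $12\times12$ matrix that stays orthogonal under gradient flow but is not admissible.

For a prescribed schedule, such as a constant one, we have the following partial converse, proved in appendix B.

**Proposition 2.** *Take the erf activation and any one schedule. If the student stays orthogonal, then every two distinct rows $a,b$ of $U$ satisfy*

$$\sum_na_nb_n(a_n^2+b_n^2)=0. \tag{6}$$

*For $K\ge2$ and $M\ge3$, this fails for almost every $U$. For $K=M=3$, it holds only for admissible $U$.* ■

## 5. Dependence on the number of hidden units

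Write $M=2^{4j+l}M'$ with $M'$ odd and $0\le l\le3$. The Hurwitz–Radon number is $\rho(M)=8j+2^l$. It is at most $2\log_2M+2$, and it equals $M$ only for $M=1,2,4,8$. Call a vector *generic* if the absolute values of its entries are nonzero and distinct.

**Theorem 3.**

(a) *If $K\le\rho(M)$, every unit vector of $\mathbb R^M$ is the first row of an admissible $K\times M$ matrix. If $K>\rho(M)$, no generic vector is. In particular, a square admissible matrix with a generic row exists exactly for $K=1,2,4,8$.*

(b) *The admissible $K\times K$ matrices form an algebraic set of dimension*

$$\Delta(K)=\max\Big\{\sum_j(K_j-1):\ \sum_jK_j=K,\ K_j\in\{1,2,4,8\}\Big\}\le\frac{7K}8.$$

(c) *Let $U$ be an admissible $8\times8$ matrix with a generic row. If signed permutations $P,P'$ satisfy $PUP'^T=U$, then $P=P'=\pm I$.* ■

The proof is in appendix B. For $K=M=2,4,8$, examples are the matrices of multiplication by a unit complex number, quaternion or octonion. The rotations of [3] are the complex case. At the other extreme, if $M$ is odd, a generic vector does not have even one admissible partner.

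Part (c) says that the octonionic trajectories are fixed by no nontrivial relabeling or sign change of the hidden units. Each of the 28 pairs of units is kept orthogonal by a symmetry of that pair alone. That local symmetries can force invariant subspaces is familiar from coupled cell networks [10]. There is no conflict with [6], since our invariant sets depend on the teacher and the input distribution.

## 6. Plateaus away from singular regions

Continued orthogonality does not guarantee that the teacher is learned. Let $m_i$ be the number of entries of largest absolute value in row $i$ of $U$. Let $W_{in}=\mathrm{sgn}\,U_{in}$ at these entries and $W_{in}=0$ elsewhere. Put

$$\varepsilon_*=\frac M6-\sum_{i=1}^K\frac{m_i}\pi\arcsin\frac1{2m_i}.$$

This vanishes exactly when $K=M$ and all $m_i=1$.

**Theorem 4.** *Take the erf activation and an admissible $U$.*

(a) *For every schedule, $\varepsilon_g(t)\ge\varepsilon_*$ at all times.*

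(b) *Under gradient flow, as $t\to\infty$,*

$$E\to W,\qquad Q_{ii}\to\frac1{2m_i-1},\qquad R_{in}\to\frac{W_{in}}{\sqrt{m_i(2m_i-1)}},\qquad\varepsilon_g\to\varepsilon_*.$$

(c) *If all $m_i=1$, these limits are approached exponentially fast for every schedule whose supremum is sufficiently small, depending on $U$.* ■

The proof is in appendix C. Each student unit selects the teacher unit with which it initially has the largest absolute output overlap, and ties are never broken. For a scaled Hadamard matrix,

$$\varepsilon_*=\frac K6-\frac{K^2}\pi\arcsin\frac1{2K}.$$

This is the height of the symmetric plateau of the single-output soft committee machine at small learning rate [1]. There all student units coincide, whereas here they are mutually orthogonal. For $K=2$ it gives the height $0.0116\ldots$ of the gradient-flow saddle at rotation angle $\pi/4$, the case shown in figure 4(d) of [3].

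## 7. Conclusion

We classified the orthonormal initializations for which a multiple-output perceptron stays orthogonal under all schedules, or under one generic schedule. The two-unit result of [3] belongs to a family governed by the Hurwitz–Radon number. On every admissible initialization, we found the limit of gradient flow explicitly.

The converse is proved only for the erf activation. For an exactly constant rate and $M\ge4$, we have not excluded further exceptional matrices within the null set (6).

## Appendix A. Proof of theorem 1

Functions act on vectors entrywise. Put $V_a=\{f(a):f\text{ odd}\}$. This is the fixed space of the signed permutations that fix $a$. Two vectors have the same *type* if one is a signed permutation of the other.

**Lemma A.1.** *The pair $(a,b)$ is a mirror pair if and only if $V_a\perp V_b$. Both mirror and quarter-turn pairs satisfy*

$$f_1(a)\cdot f_2(b)+f_2(a)\cdot f_1(b)=0\quad\text{for all odd }f_1,f_2. \tag{A.1}$$

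*Vectors of the same type form a quarter-turn pair if they satisfy (A.1) and*

$$f_1(a)\cdot f_2(b)=f_2(a)\cdot f_1(b)\quad\text{for all even }f_1,f_2\text{ vanishing at }0. \tag{A.2}$$

**Proof.** For $\mu,\nu>0$, let $N_\pm(\mu,\nu)$ count the indices with $|a_n|=\mu$, $|b_n|=\nu$ and $\pm a_nb_n>0$. A signed permutation reorders the columns $(a_n,b_n)$ and changes their signs. So the pair is a mirror pair exactly when $N_+=N_-$, which means $V_a\perp V_b$.

Likewise, it is a quarter-turn pair exactly when the types agree and $N_+(\mu,\nu)=N_-(\nu,\mu)$. Equality of types takes care of the columns containing a zero. Finally, (A.1) says that $N_+-N_-$ is antisymmetric, and (A.2) says that $N_++N_-$ is symmetric. ■

**Proof of theorem 1(a).** We apply the sign-change argument of [3] to each pair separately. Write $U_i,R_i,E_i$ for rows. Let $\mathcal S$ be the linear space of states with $Q$ diagonal such that, for all $i,j$ and all signed permutations $P$,

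$$PU_i=U_j\ \Longrightarrow\ PR_i=R_j,\quad PE_i=E_j,\quad Q_{ii}=Q_{jj}.$$

It contains the initial state. Take a state in $\mathcal S$, indices $i\ne j$, and the matrix $P$ supplied by admissibility. Then $E_i\cdot E_j=PE_i\cdot PE_j=-E_i\cdot E_j$. Thus $D$ is diagonal and (3) applies. Since (3) commutes with signed permutations, the velocity satisfies the displayed relations.

It remains to show that $\dot Q_{ij}=0$.

- For a mirror pair, replacing $(x_i,x_j,y)$ by $(x_i,-x_j,Py)$ preserves the Gaussian law and sends $(u_i,u_j)$ to $(u_i,-u_j)$.
- For a quarter-turn pair, replacing it by $(-x_j,x_i,Py)$ preserves the law and sends $(u_i,u_j)$ to $(-u_j,u_i)$.

In both cases $u_ix_j+u_jx_i+\eta u_iu_j$ changes sign, so its mean is zero. The vector field is therefore tangent to $\mathcal S$, and uniqueness keeps the solution in $\mathcal S$. ■

We now assume the hypothesis of (b). Write (2) as $\dot z=X(z)+\eta Y(z)$, with initial state $z_0$. Let $\zeta_L(t_1,\dots,t_L)$ be the state reached from $z_0$ by following $X,Y,X,\dots$ for small times $t_1,\dots,t_L$ of either sign. We call these states the *orbit*.

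Let $\mathcal I$ be the ideal of analytic germs $f$ at $z_0$ such that the germ $f\circ\zeta_L$ is zero for every $L$. Equivalently, $f$ and all its iterated derivatives along $X,Y$ vanish at $z_0$. This ideal is closed under $X$ and $Y$. It is prime, because analytic germs form an integral domain and $\zeta_L$ is a restriction of $\zeta_{L+1}$.

Differentiating the hypothesis in the lengths of the pieces shows that, for $i\ne j$, all iterated derivatives of $Q_{ij},D_{ij}$ along the two given fields $X+\eta Y$ vanish at $z_0$. These two fields span $X$ and $Y$, so

$$Q_{ij},\,D_{ij}\in\mathcal I.$$

Thus (3) holds on the orbit. A unit with initial row $a$ has $r,e\in V_a$ there. The flow of $Y$ fixes $r,e$ and moves $q$ with speed $\gamma>0$. Along the flow of $X$ from $z_0$,

$$r=ta/\pi+O(t^2),\qquad e=a+O(t). \tag{A.3}$$

**Lemma A.2.** *No nonzero polynomial $p(r,e)$ on $V_a\times V_a$ vanishes on the orbit.*

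**Proof.** Such polynomials form a prime ideal $\mathcal J$. Use coordinates $r_\mu,e_\mu$ indexed by the distinct nonzero values $\mu$ of $|a_n|$, so that $r_n=\mathrm{sgn}(a_n)r_{|a_n|}$. Let $\mathcal E_r=\sum r_\mu\partial_{r_\mu}$ and $\mathcal E_e=\sum e_\mu\partial_{e_\mu}$. For $p\in\mathcal J$,

$$Xp=\sum_\mu\big[e_\mu k_r(q,r_\mu)\partial_{r_\mu}p+k(q,r_\mu)\partial_{e_\mu}p\big]+\lambda\,\mathcal E_rp-h\,\mathcal E_ep$$

vanishes on the orbit. Fix an orbit point; we may assume all $|r_\mu|<1$. Following $Y$ shows that this expression vanishes on an interval of $q$, hence for all $q>-1/2$ by analytic continuation.

At $q=-1/2$ the function $k$ is analytic, $h$ is bounded and $h'$ diverges. Letting $q\downarrow-1/2$ gives $\mathcal E_rp\in\mathcal J$. Differentiating in $q$ and taking the same limit gives $\mathcal E_ep\in\mathcal J$. Hence $\mathcal J$ is spanned by polynomials homogeneous in $r$ and in $e$ separately.

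Take such a $p$ and expand the remaining sum in $\kappa$. All odd Taylor coefficients of arcsin are nonzero, and the two terms at each order have different bidegrees. Therefore

$$\sum_\mu e_\mu r_\mu^{l-1}\partial_{r_\mu}p\in\mathcal J,\qquad\sum_\mu r_\mu^l\partial_{e_\mu}p\in\mathcal J\qquad(l=1,3,5,\dots).$$

The Vandermonde determinants of these systems are products of factors $e_\mu$, $r_\mu$ and $r_\mu^2-r_\nu^2$. None lies in $\mathcal J$, by (A.3). Cramer's rule and primality show that $\mathcal J$ is closed under all partial derivatives. Since $1\notin\mathcal J$, we get $\mathcal J=0$. ■

Fix distinct rows $a=U_i$ and $b=U_j$. Tildes denote the variables of unit $j$.

**Lemma A.3.** *If $(a,b)$ is not a mirror pair, then $a$ and $b$ have the same type.*

**Proof.** Suppose that $e\cdot\tilde r^{\,l}\in\mathcal I$ for every odd $l$. The Vandermonde argument gives $e\cdot f(b)\in\mathcal I$ for every odd $f$. Lemma A.2 then gives $V_a\perp V_b$, which is excluded. Hence for some odd $l$, all large $L$ and a dense set of $v\in\mathbb R^L$, the function $e\cdot\tilde r^{\,l}$ is not identically zero on the curve $z(t)=\zeta_L(tv)$. We claim that $q=\tilde q$ on each such curve.

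We need the form of $\gamma$. Absorb $g'(x)^2=\frac2\pi e^{-x^2}$ into the Gaussian density and use (4). With $\sigma_n=r_n/\sqrt{1+2q-r_n^2}$, this gives

$$\gamma=\frac{4\,[d^2A(q)+H]}{\pi^2\sqrt{1+2q}},\qquad A(q)=\arcsin\frac q{1+3q},$$

$$H=\sum_ne_n^2\arcsin\frac{1-\sigma_n^2}2-\sum_{n\ne n'}e_ne_{n'}\arcsin(\sigma_n\sigma_{n'})-2d\sum_ne_n\arcsin\frac{\sigma_n}{\sqrt{2+6q}}.$$

Substitute $r(t),e(t)$ from the curve and leave $q$ free. At $t=0$ we have $d=1$ and $H=\pi/6$. Since $r(0)=0$, every Taylor coefficient of $H$ in $t$ lies in the field

$$\mathbb F=\mathbb R\big(\sqrt{1+q},\sqrt{1+2q},\sqrt{1+3q}\big).$$

Along the flow of $Y$ from $z(t)$ we can write $\tilde q=\varphi(t,q)$. Here $\varphi$ is analytic near $(0,1)$, $\varphi(0,q)=q$, and

$$\partial_q\varphi\ \gamma(q,r(t),e(t))=\gamma(\varphi,\tilde r(t),\tilde e(t)). \tag{A.4}$$

Suppose that $\varphi=q+t^s\psi(q)+O(t^{s+1})$ with $s\ge1$ and $\psi\ne0$. Since $D_{ij}$ and $XD_{ij}$ lie in $\mathcal I$,

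$$\tilde e(t)\cdot k(q,r(t))+e(t)\cdot k(\varphi,\tilde r(t))=0. \tag{A.5}$$

The Taylor coefficients in $t$ of $\tilde e\cdot k(q,r)$ and $e\cdot k(q,\tilde r)$ are odd polynomials in $\kappa$. By the choice of curve, the second function has a first nonzero term $t^{s'}\Pi(\kappa)$. The coefficient of $t^{s+s'}$ in (A.5) shows that $\psi\,\mathrm d\Pi/\mathrm dq$ is a polynomial in $\kappa$. Thus $\psi\in\mathbb F$.

The coefficient of $t^s$ in (A.4) gives

$$\Big(\psi'+\frac\psi{1+2q}\Big)\Big(A+\frac\pi6\Big)-\psi A'=c_sA+H_s,\qquad c_s\in\mathbb R,\quad H_s\in\mathbb F,$$

where

$$A'=\frac1{(1+3q)\sqrt{(1+2q)(1+4q)}}.$$

The function $A$ is transcendental and all the other functions here are algebraic. So the terms containing $A$ cancel, and $\psi A'\in\mathbb F$. But elements of $\mathbb F$ are meromorphic at $q=-1/4$, where $A'$ has a branch point. Hence $\psi=0$, a contradiction. This proves the claim.

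By density, $q-\tilde q\in\mathcal I$, and so $Xq-X\tilde q\in\mathcal I$. Follow $X$ from $z_0$ for a time $t$, and then follow $Y$. The square brackets in (5) for the two units agree on an interval of $q$, hence for all $q>0$. Expanding as $q\to\infty$ gives $d=\tilde d$ and $e\cdot r^l=\tilde e\cdot\tilde r^{\,l}$ for all odd $l$. By (A.3), all even power sums of $a$ and $b$ agree, so their types agree. ■

**Proof of theorem 1(b).** Suppose that $(a,b)$ is not a mirror pair. By lemma A.3 and the symmetry of (3), at each orbit point we have $q=\tilde q$ and

$$r=f_1(a),\quad\tilde r=f_1(b),\quad e=f_2(a),\quad\tilde e=f_2(b)$$

for some odd $f_1,f_2$. Thus $\tilde r$ and $\tilde e$ are fixed linear functions of $r$ and $e$. By lemma A.2, $D_{ij}=f_2(a)\cdot f_2(b)$ vanishes for every odd $f_2$. Polarization gives (A.1). Equivalently,

$$\sum_n\Psi(a_n,b_n)=0\quad\text{if $\Psi$ is symmetric and odd in each argument.} \tag{A.6}$$

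Next we use $YQ_{ij}=\langle u_iu_j\rangle\in\mathcal I$. Absorb $g'(x_i)g'(x_j)$ into the density. This produces a factor $4\kappa^2/\pi$ and a Gaussian law under which $x_i,x_j$ are still independent. Their covariances with $y_n$ become $2\kappa^2r_n$ and $2\kappa^2\tilde r_n$, and

$$\mathrm{cov}(y_n,y_{n'})=\delta_{nn'}-2\kappa^2c_{nn'},\qquad c_{nn'}=r_nr_{n'}+\tilde r_n\tilde r_{n'}.$$

The term $g(x_i)g(x_j)$ has mean zero. The mixed $x$–$y$ terms cancel by (A.6), as does every sum of the form $\sum_ne_n\tilde e_nf(c_{nn})$. Thus (4) gives

$$\langle u_iu_j\rangle=-\frac{8\kappa^2}{\pi^2}\sum_{n,n'}e_n\tilde e_{n'}\arcsin\frac{\kappa^2c_{nn'}}{\sqrt{(1-\kappa^2c_{nn})(1-\kappa^2c_{n'n'})}}.$$

The flow of $Y$ varies $\kappa$ alone in this expression, so the coefficient of $\kappa^4$ in the double sum vanishes on the orbit. Twice that coefficient is

$$\sum_{n,n'}e_n\tilde e_{n'}c_{nn'}(c_{nn}+c_{n'n'})=(e\cdot\tilde r)\sum_n\big(\tilde e_n\tilde r_nr_n^2-e_nr_n\tilde r_n^2\big).$$

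Here we used $e\cdot r^l=\tilde e\cdot\tilde r^{\,l}$ and two instances of (A.6), namely $\tilde e\cdot r=-e\cdot\tilde r$ and $\sum_n(\tilde e_nr_n+e_n\tilde r_n)c_{nn}=0$.

By lemma A.2, one factor on the right is the zero polynomial. The first is not, since $V_a\not\perp V_b$. So (A.2) holds for all pairs of even functions $(f_1^2,f_1f_2)$. On the finite set of nonzero magnitudes these pairs fill an open set, so bilinearity gives (A.2) in general. By lemma A.1, $(a,b)$ is a quarter-turn pair. ■

**Proof of theorem 1(c).** The idea is that of Sussmann's universal inputs [11]; we give a direct argument. The Taylor coefficients at $t=0$ of $Q_{ij}$ and $D_{ij}$ are polynomials in $U$ and $\eta_n=\eta^{(n)}(0)$. Their coefficients lie in one countable field $\Bbbk$ that serves for all $K,M$, and we include $\bar\eta,\epsilon$ in it. Almost surely the $\omega_n$, and hence the $\eta_n$, are algebraically independent over $\Bbbk$. Fix such a schedule, and suppose that the student stays orthogonal from $U$.

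The transcendence degree of $\Bbbk(U,\eta_0,\dots,\eta_n)$ over $\Bbbk(\eta_0,\dots,\eta_n)$ is finite and nonincreasing in $n$. It is therefore constant from some $n_0$ on. It follows that $\eta_{n_0+1},\eta_{n_0+2},\dots$ are algebraically independent over $\Bbbk(U,\eta_0,\dots,\eta_{n_0})$. The off-diagonal Taylor coefficients thus vanish whatever values these later derivatives take.

By analyticity, orthogonality holds on $[0,T]$ for every positive polynomial schedule whose derivatives at $0$ begin with $\eta_0,\dots,\eta_{n_0}$. By the Weierstrass theorem, these approximate any positive piecewise constant schedule boundedly in $L^1[0,T]$. Gronwall's inequality passes orthogonality to the limit, and (b) applies. The other direction is (a). ■

**Remark.** Take distinct $\mu,\nu>0$ with $4\mu^2+4\nu^2=1$. Insert the circulants with first rows $(\mu,\nu,0)$, $(\mu,\nu,0)$, $(\mu,-\nu,0)$, $(\nu,-\mu,0)$ into the Goethals–Seidel array [12]. The resulting $12\times12$ matrix has rows of one type that are orthogonal identically in $\mu,\nu$, so (A.1) holds.

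For $\eta\equiv0$ this suffices for the proof of (a), because on $\mathcal S$

$$\dot Q_{ij}=\sum_n\big[e_nk_r(q,r_n)\tilde r_n+\tilde e_nk_r(q,\tilde r_n)r_n\big]=0.$$

However, the first two rows have $N_+(\nu,\mu)=2$ and $N_-(\nu,\mu)=N_-(\mu,\nu)=1$. The matrix is therefore not admissible.

## Appendix B. Proofs of proposition 2 and theorem 3

**Proof of proposition 2.** Regard $q(t)=1+O(t)$ and $\lambda(t)$ as given in (3). Linearizing the equations for $(r_n,e_n)$ at zero gives a solution $a_n(r^0(t),e^0(t))$, with $r^0,e^0$ independent of $n$. By (A.3), the omitted terms are $t^2a_n^3/(8\pi^3)+O(t^3)$ in $\dot r_n$ and $t^3a_n^3/(24\pi^4)+O(t^4)$ in $\dot e_n$. Integrating gives

$$r_n=r^0a_n+\frac{t^3a_n^3}{24\pi^3}+O(t^4),\qquad e_n=e^0a_n+\frac{t^4a_n^3}{48\pi^4}+O(t^5).$$

Since $a\cdot b=0$, the overlap $D_{ij}$ equals $t^4/(48\pi^4)$ times the sum in (6), up to $O(t^5)$. This proves (6).

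The sum is nonzero for $a=(2,2,1,0,\dots)/3$ and $b=(1,-2,2,0,\dots)/3$. These rows occur in each component of the manifold of matrices $U$, so its zero set has measure zero.

For $K=M=3$, substitute $a_n^2+b_n^2=1-c_n^2$, where $c$ is the third row. The three conditions (6) say that $(U_{1n}U_{2n}U_{3n})_n$ is orthogonal to every row. So every column contains a zero. If no row had two zeros, we could place all the zeros on the diagonal, and the first two rows would have inner product $U_{13}U_{23}\ne0$. Hence, up to permutations, $U$ is a direct sum of blocks of sizes 1 and 2, and it is admissible. ■

We use the Hurwitz–Radon theorem [13, 14]: real $M\times M$ matrices $P_1,\dots,P_K$ with

$$P_iP_j^T+P_jP_i^T=2\delta_{ij}I \tag{B.1}$$

exist if and only if $K\le\rho(M)$. They can then be chosen to be signed permutations [12, 15].

**Proof of theorem 3.** (a) Given signed permutations satisfying (B.1), take the rows $P_ia$. For $i\ne j$, the matrix $P=P_jP_i^T$ is skew-symmetric and $P^2=-I$. It sends $(P_ia,P_ja)$ to $(P_ja,-P_ia)$. The rows are therefore orthonormal and form quarter-turn pairs.

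Conversely, let the first row $a$ be generic. Only the identity fixes a generic vector, so it has no nonzero mirror partner. Every row is thus $P_ia$ for a unique signed permutation $P_i$, and all pairs are quarter-turn pairs. The matrix for the pair $i,j$ must be $P_jP_i^T$. Its square negates a generic vector, so the square is $-I$. This gives (B.1), whence $K\le\rho(M)$.

(b) Admissibility is a finite union of systems of linear conditions on an orthogonal matrix, so the set is algebraic. Direct sums of the square matrices in (a) give dimension at least $\Delta(K)$.

For the upper bound, group the rows by type. Consider a class of $K'$ rows with $s$ distinct nonzero magnitudes. Write its submatrix as $\sum_\mu\mu A_\mu$, where the $A_\mu$ have entries $0,\pm1$ and disjoint supports, as in the theory of orthogonal designs [12]. By (A.1),

$$A_\mu A_\nu^T+A_\nu A_\mu^T=2n_\mu\delta_{\mu\nu}I,$$

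where $n_\mu$ is the multiplicity of $\mu$ in a row.

Rows of different types form mirror pairs. So the rows of every $A_\mu$ lie in the $K'$-dimensional orthogonal complement of the other classes. In an orthonormal basis of that space, the matrices $A_\mu/\sqrt{n_\mu}$ are square and satisfy (B.1). Thus $s\le\rho(K')$.

There are finitely many choices of the classes and of the $A_\mu$. After normalization, each class contributes at most $\rho(K')-1$ parameters. Let $2^l$ be the largest power of two dividing $K'$. Then $\rho(K')-1=\Delta(2^l)$ for $l\le3$, and $\rho(K')-1\le2l+1\le7\cdot2^{l-3}=\Delta(2^l)$ for $l\ge4$. Since $\Delta$ is nonnegative and superadditive, the total is at most $\Delta(K)$.

(c) All rows have one type, and there are eight matrices $A_1,\dots,A_8$ as above, satisfying (B.1). The magnitudes are distinct, so $PA_lP'^T=A_l$ for each $l$. Hence $P$ commutes with the matrices $A_lA_1^T$, $l\ge2$, which anticommute and square to $-I$.

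The real Clifford algebra on six such generators is the simple algebra of all real $8\times8$ matrices [16]. Our matrices therefore generate that whole algebra, and $P=\pm I$. Then $P'=U^TPU=P$. ■

## Appendix C. Proof of theorem 4

By theorem 1, each unit obeys (3) separately. Fix one, and reorder and change the signs of coordinates so that $a_1=\dots=a_m>a_n\ge0$ for $n>m$.

For given $q(t)$ and $\lambda(t)$, all pairs $(r_n,e_n)$ solve the same planar system. It is cooperative, because $k_r>0$. Thus $r_n,e_n\ge0$, $e_1>0$, and the first $m$ pairs coincide.

For $0\le\theta\le1$ and $r\ge0$, we have $k_r(q,\theta r)\le k_r(q,r)$ and $k(q,\theta r)\le\theta k(q,r)$. So $\theta(r_1,e_1)$ is a supersolution, and the comparison principle gives

$$0\le r_n\le\frac{a_n}{a_1}r_1,\qquad0\le e_n\le\frac{a_n}{a_1}e_1. \tag{C.1}$$

Put $\alpha=\arcsin\frac q{1+q}$ and $\beta_n=\arcsin(\kappa r_n)$. Since $\|r\|^2\le q$,

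$$\sum_n\sin^2\beta_n\le\tfrac12\sin\alpha,\qquad\beta_n\le\frac\pi4,\qquad\sum_n\tan^2\beta_n\le\sin\alpha. \tag{C.2}$$

The loss $\varepsilon_g$ is $M/6$ plus the sum over units of

$$\ell=\frac{d\,\alpha-2S}\pi,\qquad S=\sum_ne_n\beta_n.$$

**Proof of (a).** Define $\beta\in(0,\pi/4)$ by $\sin^2\beta=\sin\alpha/(2m)$. By (C.1) and (C.2), every $\beta_n\le\beta$. Since $x/\sin x$ increases, $\sum_n\beta_n^2\le m\beta^2$. Minimizing $\ell$ over $e$ gives $\ell\ge-m\beta^2/(\pi\alpha)$. Moreover,

$$\frac{\mathrm d}{\mathrm d\alpha}\log\frac{\beta^2}\alpha=\cot\alpha\,\Big(\frac{\tan\beta}\beta-\frac{\tan\alpha}\alpha\Big)$$

has the sign of $1/(2m)-\sin\alpha$. The maximum is at $\alpha=\beta=\arcsin\frac1{2m}$, so $\ell\ge-\frac m\pi\arcsin\frac1{2m}$. ■

**Proof of (b).** Put $c=\sqrt{q-\|r\|^2}$. For $\eta\equiv0$ we have $\dot c=\lambda c$, and (3) is the gradient flow of $\ell$ in $(c,r,e)$. Also,

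$$\dot d=\frac4\pi(S-d\,\alpha),\qquad(1+q)\dot q=\frac4\pi\Big(\sum_ne_n\tan\beta_n-d\tan\alpha\Big). \tag{C.3}$$

*Critical points satisfying (C.1).* This step parallels the one-unit calculation of [7]. If $e=0$, then $r=0$. Otherwise $r\ne0$ and $\lambda\ne0$, so $c=0$ and $e_n=\beta_n/\alpha$.

Every nonzero $r_n$ solves $kk_r/r_n=-\lambda h$, whose left side strictly increases in $r_n>0$. Together with (C.1), this forces $r_n=0$ for $n>m$, and so $\beta_1=\beta$. Now $\dot q=0$ gives $\tan\beta/\beta=\tan\alpha/\alpha$, hence $\alpha=\beta$. This is the point stated in the theorem, and it has $\ell<0$.

*The function $\ell$ becomes negative.* Suppose not. Then $S\le d\alpha/2$ always. Since $\tan\beta_n\le4\beta_n/\pi$, (C.3) shows that $d$ and $q$ do not increase. The trajectory is bounded, and its limit points are critical points with $\ell\ge0$. Thus $r,e,\lambda\to0$. But $q\le1$ gives

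$$\frac{\mathrm d}{\mathrm dt}\Big(r_1+\frac{e_1}2\Big)\ge\Big(\frac1\pi-\frac16\Big)e_1+\Big(\lambda+\frac1{2\pi}\Big)r_1>0$$

at late times. A positive increasing quantity cannot tend to zero.

*The trajectory is bounded.* From some time on, $2S\ge d\alpha+\ell_0$ for a constant $\ell_0>0$. By (C.2), $S\le\sqrt{d\alpha}$. Hence $d\alpha\le4$, while $S$ and $d$ are bounded away from zero. Since $\sum_ne_n\tan\beta_n\le\sqrt d$, (C.3) makes $\dot q$ negative for large $q$. So $q$ is bounded. Finally,

$$\frac\pi4\frac{\mathrm d}{\mathrm dt}\Big[\frac{(1+q)^2}2-d\Big]=\sum_ne_n(\tan\beta_n-\beta_n)-d(\tan\alpha-\alpha).$$

By (C.1), the sum is at least $e_1\beta_1^3/3\ge(S/M)^3/(3d)$. The last term is $O(d^{-2})$, because $\alpha\le4/d$. The right side is thus positive for large $d$, so $d$ is bounded too.

Every limit point is therefore a critical point satisfying (C.1) and $\ell<0$. There is only one such point. ■

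**Proof of (c).** For $m=1$, the limit has $r_1=e_1=1$ and all other coordinates zero. The quadratic part of $\ell+1/6$ there is

$$\frac12\Big\langle\big[(e_1-1)g(y_1)+(r_1-1)y_1g'(y_1)\big]^2\Big\rangle+\frac{c^2}{\pi\sqrt3}+\sum_{n\ge2}\Big(\frac{e_n^2}6+\frac{r_n^2}{\pi\sqrt3}-\frac{e_nr_n}\pi\Big).$$

It is positive definite, because $g(y)$ and $yg'(y)$ are linearly independent and $2\pi>3\sqrt3$.

For a general schedule, $\dot\ell=-\|\nabla\ell\|^2-\eta\lambda\gamma/2$. Near the limit, $\lambda$ is bounded and $\gamma=\langle u_i^2\rangle$ is at most a constant times the squared distance to the limit. For small $\sup\eta$, the function $\ell+1/6$ therefore decays exponentially in a small sublevel neighborhood. Gradient flow enters that neighborhood in finite time by (b). By continuous dependence, so does the solution for every sufficiently small schedule. ■
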